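# The Price of Limited Independence in Heterogeneous Federated Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated stochastic approximation, $M$ agents, each holding $N$ Markovian samples, seek the root of the average of their operators. Known guarantees give a dimension-free mean-square error of order $1/(MN)$, and independence across agents is regarded as the price of the factor $M$. We show that it also determines the exponent. Suppose the average map is a $\gamma$-contraction, the sampled maps are $\Lambda$-Lipschitz with $\Lambda>1$, and the mixing time is $\tau$. If $M\ge3$ agents are pairwise independent, the dimension-free minimax error of black-box algorithms is

$$\Theta\Big(\big(\tfrac{\tau}{MN}\big)^{\beta}\Big),\qquad \beta=\frac{\log(1/\gamma)}{\log(\Lambda/\gamma)}<1 .$$

The exponent is the same even if every proper subset of the agents is mutually independent. The lower bound allows unlimited communication and exponentially many operator evaluations, and an early-stopped method attains it in logarithmically many rounds. For strongly monotone problems with condition number $\kappa>4$, the best exponent lies between $1/(\kappa+1)$ and $4/\kappa$. Pairwise independence does give the full linear speedup once $N$ is large compared with the dimension.

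## 1 Introduction

Stochastic approximation (SA) [1] locates the root of an operator from noisy evaluations. For Lipschitz, strongly monotone operators, $N$ samples from a geometrically mixing chain give a mean-square error (MSE) of $\tilde O(1/N)$, with no dependence on the dimension [2].

Federated SA pools $M$ agents in order to reach $\tilde O(1/(MN))$. Zhu, Heath and Mitra [3] obtain this rate for their algorithm `FedHSA`, with nonlinear and arbitrarily different local operators. Their only stated hypothesis on the joint law of the data is that any two agents have independent observation streams. It is introduced as the ingredient needed for the $M$-fold speedup. *We determine what this hypothesis, and its weaker and stronger forms, actually guarantee.*

**The Federated SA Setup.** Agent $i\in[M]$ observes a Markov chain $o_{i,1},o_{i,2},\dots$ with stationary law $\pi_i$, and can evaluate the operators $G_i(\cdot,o_{i,t}):\mathbb R^d\to\mathbb R^d$ for $t\le N$. Write $\bar G_i=\mathbb E_{o\sim\pi_i}G_i(\cdot,o)$. The task is

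$$\boxed{\text{estimate the root }\theta^\star\text{ of }\ \bar G=\frac1M\sum_{i=1}^M\bar G_i .}$$

### 1.1 Motivation and Related Work

1. **Motivation 1: Linear Speedups.** Speedup theorems are known for federated reinforcement learning [4, 5], linear SA [6] and nonlinear SA [3]. Minimax bounds are known for distributed optimization and variational inequalities [7, 8]. All concern independent agents. Pairwise independence suffices to divide the variance of an average by $M$, and averaging arbitrarily dependent estimates never exceeds their largest variance. One therefore expects dependence to cost at most the factor $M$.

   *Research Gap:* We know of no algorithm-independent result that tests this expectation.

2. **Motivation 2: Fixed Point Problems with Expansive Samples.** Federated fixed point problems were studied without noise in [9]. In the noisy model of [3], only the average operator must be stable. A single sampled operator may expand distances, so stability relies on cancellation at points that themselves depend on the data.

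   *Research Gap:* It is not known how much independence this cancellation needs.

3. **Motivation 3: Adaptive Use of Dependent Data.** Adaptive data analysis [10] studies estimation at data-dependent queries, and [11] treats correlated observations. There an adversary chooses the queries. In SA the learner chooses them, and can try to avoid harmful ones.

   *Research Gap:* Those results do not say whether dependence can defeat every choice of queries.

**Table 1.** Dependence of the MSE on $M$ and $N$, for stationary chains.

| Independence across agents | Problem class | MSE | Reference |
|---|---|---|---|
| Mutual | strongly monotone | $\tilde O(1/(MN))$ | [3] |
| Pairwise, $M\ge3$ | contractive | $\Theta((MN)^{-\beta})$ | Corollary 1 |
| Pairwise, $M\ge3$ | strongly monotone | $(MN)^{-\Theta(1/\kappa)}$ | Corollary 2 |
| None | strongly monotone, sampled operators fully revealed | $N^{-\Theta(1/\kappa)}$ | Theorems 1, 3 |
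| Pairwise | strongly monotone, $N=\tilde\Omega(\kappa^2\tau d)$ | $O(1/(MN))$ | Theorem 4 |

**Key Questions.** *Is pairwise independence enough for some algorithm to achieve the dimension-free rate $1/(MN)$? If not, what is the best possible rate?*

**Contributions.**

- **Exact Minimax Exponent.** For contractive problems we prove upper and lower bounds that match up to constants (Theorems 1 and 2). The exponent is $\beta$ under $r$-wise independence for every $2\le r\le M-1$.

- **Impossibility under Pairwise Independence.** Under the assumptions of [3] as written, no black-box algorithm has a dimension-free exponent above $4/\kappa$ when $\kappa>4$ (Corollary 2).

- **A Statistical Barrier.** Without any independence, an exponent of order $1/\kappa$ is unavoidable even if the sampled operators are revealed in full (Theorem 3).

- **Recovery of the Speedup.** Pairwise independence suffices when each agent has enough samples relative to the dimension (Theorem 4).

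**More Related Work.** Our construction borrows several ideas. A coordinate on which all samples agree appears in [12], exponentially many nearly orthogonal directions in [13], and iterates that encode the sample in [14]. Those works show that particular learning rules fail on independent data, while other rules succeed. Hiding directions by a random embedding is standard in oracle complexity [15, 16], repeating samples is a standard way to make the mixing time appear [17], and additive secret sharing is folklore. Our upper bound balances convergence of the true iteration against instability of the sampled one, as in [18, 19]. The main new ingredient is a coupling and an operator for which no algorithm can improve on this balance.

## 2 Setting and Motivation

### 2.1 Setting

Norms are Euclidean unless marked otherwise, and $M\ge2$.

**Working Assumptions.**

**Assumption 1 (Lipschitzness).** Every $G_i(\cdot,o)$ is $L$-Lipschitz, $\|G_i(0,o)\|\le L$, and $\|\theta^\star\|\le1$.

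**Assumption 2 (1-point strong monotonicity).** $\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2$ for all $\theta$.

**Assumption 3 (Mixing).** Each stream is an irreducible, aperiodic Markov chain on a common finite state space. Its mixing time, at total variation distance $1/4$, is at most the integer $\tau\ge1$.

**Assumption 4 ($r$-wise independence).** Any $r$ of the $M$ streams are mutually independent.

With $r=2$ these are the assumptions of [3], with their scale parameter $\sigma$ normalized to one. The case $r=1$ allows arbitrary dependence, and $r=M$ is mutual independence. We write $\kappa=L/\mu$.

**Contractive problems.** Let $0<\gamma<1<\Lambda$ and $F_i(\theta,o)=\theta+G_i(\theta,o)$. The class $\mathcal C(\gamma,\Lambda)$ consists of the problems for which

- every $F_i(\cdot,o)$ is $\Lambda$-Lipschitz and $\|F_i(0,o)\|\le1$;
- $\bar F=\mathrm{id}+\bar G$ is $\gamma$-Lipschitz and $\|\theta^\star\|\le1$.

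These problems satisfy Assumptions 1 and 2 with $L=1+\Lambda$ and $\mu=1-\gamma$. Throughout, $\beta=\log(1/\gamma)/\log(\Lambda/\gamma)$.

**Algorithms.** A *black-box algorithm with budget $Q$* adaptively chooses at most $Q$ triples $(i,t,\theta)$ with $t\le N$, receives $G_i(\theta,o_{i,t})$ for each, and outputs $\hat\theta$. It may be randomized and fully centralized, and it may reuse samples in any order. `FedHSA` with $T$ rounds of $H$ local steps is such an algorithm, with $N=HT$.

### 2.2 What Pairwise Independence Provides

Let $\hat G_i$ be the average of agent $i$'s last $\lceil N/2\rceil$ sampled operators, and let $\hat G=\frac1M\sum_i\hat G_i$. Define

$$\varepsilon^2=\frac{\tau}{MN}+2^{-N/\tau}\quad(r\ge2),\qquad\qquad\varepsilon^2=\frac\tau N\quad(r=1).$$

The term $2^{-N/\tau}$ is dropped if the chains start in stationarity.

**Proposition 1.** *Under Assumptions 1, 3 and 4, every deterministic $\theta$ satisfies*

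$$\big(\mathbb E\|\hat G(\theta)-\bar G(\theta)\|^2\big)^{1/2}\le8L(\|\theta\|+1)\,\varepsilon .$$

At a fixed point, pairwise independence thus gives the full variance reduction. An iterate, however, depends on the past of all agents, and that past may determine one agent's future. For example, three streams of fair bits with $o_{3,t+k}=o_{1,t}\oplus o_{2,t}$ are pairwise independent for any lag $k$.

## 3 Proposed Algorithm: `FedES`

Our upper bounds use a simple method, *Federated Early-Stopped SA*.

> **Algorithm 1 (`FedES`).** Input: step-size $\eta$ and number of rounds $T$.
>
> 1. Each agent stores its last $\lceil N/2\rceil$ observations. The server sets $\theta^{(0)}=0$.
> 2. For $t=0,\dots,T-1$, agent $i$ sends $\hat G_i(\theta^{(t)})$, and the server broadcasts $\theta^{(t+1)}=\theta^{(t)}+\eta\hat G(\theta^{(t)})$.
> 3. Output $\theta^{(T)}$.

**The Core Idea.** The noiseless iterates are deterministic, so Proposition 1 applies along their path. The sampled iterates leave this path at most exponentially fast. We stop when the distance from the path equals the distance that the path has yet to travel.

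## 4 Main Results and Discussion

Let $d_T=\mathbb E\|\theta^{(T)}-\theta^\star\|^2$. Let $\nu\in[0,L]$ be any number such that

$$\langle G_i(\theta,o)-G_i(\theta',o),\theta-\theta'\rangle\le\nu\|\theta-\theta'\|^2\quad\text{for all }i,o,\theta,\theta' .$$

The choice $\nu=L$ is always valid.

**Theorem 1 (Upper Bound).** *Suppose Assumptions 1 to 4 hold and $\varepsilon<1$.*

*(a) On $\mathcal C(\gamma,\Lambda)$, `FedES` with $\eta=1$ and $T=\lfloor\log(1/\varepsilon)/\log(\Lambda/\gamma)\rfloor$ satisfies $d_T\le C_{\gamma,\Lambda}\,\varepsilon^{2\beta}$.*

*(b) In general, put $\bar t=\log(1/\varepsilon)/(\mu+\nu)$, $T=\lceil L^2\bar t^{\,2}\rceil$ and $\eta=\bar t/T$. Then*

$$d_T\le e\,\big(1+32L\min\{\bar t,1/\nu\}\big)^2\,\varepsilon^{2\mu/(\mu+\nu)} .$$

*In particular, $\nu=L$ gives $d_T\le55^2\varepsilon^{2/(\kappa+1)}$ in at most $\lceil\log^2(1/\varepsilon)\rceil$ rounds.*

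**Theorem 2 (Main Result).** *Let $0<\gamma<1<\Lambda$, $1\le r\le M-1$, $N\ge\tau$ and $Q\ge1$. Suppose*

$$d\ge C_{\gamma,\Lambda,r}\,(MN/\tau)^{13(r+1)}\log(Q+1).$$

*For every black-box algorithm with budget $Q$, there is a problem in $\mathcal C(\gamma,\Lambda)$ on $\mathbb R^d$, with stationary streams satisfying Assumptions 3 and 4, such that*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge c\,\frac{\gamma^4(1-\gamma)^2}{\Lambda^2(r+1)^4}\Big(\frac{\tau}{MN}\Big)^{\beta}.$$

*Here $c>0$ is universal. If $\tau=1$, each stream is i.i.d.*

The *dimension-free minimax error* is the supremum over $d$ of the minimax MSE in dimension $d$. We take stationary streams, $N\ge\tau$, and any finite budget large enough to run `FedES`. Theorems 1(a) and 2 give the following.

**Corollary 1 (Exact Exponent).** *For $2\le r\le M-1$, the dimension-free minimax error on $\mathcal C(\gamma,\Lambda)$ is $\Theta\big((\tau/(MN))^\beta\big)$, with constants depending only on $\gamma,\Lambda,r$.*

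**Corollary 2 (Strongly Monotone Problems).** *For $\kappa>4$ and $2\le r\le M-1$, the dimension-free minimax error under Assumptions 1 to 4 lies between*

$$c_{\kappa,r}\Big(\frac\tau{MN}\Big)^{4/\kappa}\qquad\text{and}\qquad55^2\Big(\frac\tau{MN}\Big)^{1/(\kappa+1)} .$$

When $r=1$, the restriction to black-box algorithms can be removed.

**Theorem 3 (Full Information).** *Let $\kappa\ge16$ and $N\ge1$. There is a dimension $d$ with the following property. For every estimator that receives all the functions $G_i(\cdot,o_{i,t})$, $t\le N$, some problem satisfying Assumptions 1 to 3, with individually i.i.d. streams, has*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac{1}{2\kappa^2}\,N^{-32/\kappa}.$$

High dimension is necessary for the slow rates.

**Theorem 4 (Linear Speedup in Low Dimension).** *There is a universal $C$ such that the following holds. Suppose Assumptions 1 to 4 hold with $r\ge2$, and*

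$$N\ge C\kappa^2\tau\big(d\log(2\kappa)+\log(MN)\big).$$

*Run `FedES` with $\eta=\mu/(2L^2)$ and $T=\lceil4\kappa^2\log(MN)\rceil$, projecting each iterate onto the unit ball. Then $d_T\le C\kappa^2\tau/(MN)$.*

The upper bounds are proved in Appendix B, and the lower bounds in Appendices C and D.

**Discussion.**

- *Consequence for `FedHSA`.* Take $M=3$, $\tau=1$, $\kappa=8$ and fixed $H$. Theorems 1 and 2 of [3] give $\tilde O(1/N)$ uniformly in $d$, whereas Corollary 2 gives $\Omega(N^{-1/2})$. Those theorems therefore fail if their independence assumption is read literally. The proof in [3, Appendix C], when bounding the term $F_1$, applies one agent's mixing estimate conditionally on the past of all agents. This step is valid under mutual independence. That is presumably the intended reading, and our results do not contradict the theorems under it.

- *The Last Agent Matters.* Fix $M$. The exponent of $N$ is $\beta$ for $r=M-1$ and jumps to $1$ for $r=M$.

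- *The Role of Heterogeneity.* If all $\bar G_i$ coincide, one agent alone achieves $\tilde O(1/N)$ under any coupling. The exponent can collapse only because the target requires data from several agents.

- *The Role of Expansive Samples.* If $\nu=0$, as for convex sample losses, Theorem 1(b) gives the linear speedup up to logarithms. If $0<\nu<L-2\mu$, put $a=(L-\nu)/2$, apply Theorem 2 with $\gamma=1-\mu/a$ and $\Lambda=1+\nu/a$, and multiply each $G_i$ by $a$. The resulting problem has parameters $(\mu,\nu,L)$ and exponent $\beta<1$. As $L\to\infty$, this exponent tends to $\mu/(\mu+\nu)$, matching Theorem 1(b).

- *Scope.* The lower bounds are minimax statements, and the hard problem depends on $N$. For a fixed problem with $r\ge2$, Theorem 4 eventually applies. The hard operators are neither affine nor gradient fields.

## 5 Challenges and Proof Sketch

The proof of Theorem 2 must overcome three difficulties.

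- Any $r$ agents look completely independent. The algorithm must be forced to combine data from more than $r$ agents.
- By Proposition 1, the error at any fixed point is small. It must grow by a factor of almost $\Lambda$ per step, although the true map contracts.
- The algorithm sees exact real numbers. It must be unable to remove the error by averaging, differencing or extrapolating its answers.

**Proof Sketch.** Split the agents into $r+1$ groups, and let $n\asymp MN/\tau$. Each sample carries a random tag and a long vector of random signs. Typically there is an index $s$ at which all observed signs equal $+1$. We couple the tags so that one observed tag from each group always decodes to $s$, while any $r$ groups remain independent.

The operator consists of a gate followed by a sequence of levels. The gate opens only at points that contain contributions from every group. It decodes their tags and emits $v_1+n^{-1/2}u_{1,s}$, where $v_1$ is the signal and $u_{1,s}$ is an error direction. Each level multiplies the signal by about $\gamma$, and multiplies the error by about $\Lambda$ times the sign at $s$. Signs have mean zero, so the true map contracts. On the observed samples the sign is always $+1$, so the error overtakes the signal at the level $K$ with $(\Lambda/\gamma)^K\approx\sqrt n$. The signal there has size $\gamma^K\approx n^{-\beta/2}$.

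Finally, a projection onto a cone at each level keeps signal and error in an exactly prescribed ratio. After a random embedding, the answers reveal only their sum.

## 6 Conclusion

In heterogeneous federated SA, independence across agents determines the exponent of the dimension-free rate as well as the speedup. For contractive problems we found the exact exponent under every order of independence from pairwise to $M-1$. Several questions remain open.

1. What is the exact exponent under Assumptions 1 and 2? Corollary 2 determines it within a factor of five.
2. Does the full-information bound extend to pairwise independent agents?
3. What are the rates for affine operators, for gradient fields, and for dimensions between those of Theorems 2 and 4?

## A Basic Results

We use three standard facts.

- **(F1)** A chain with mixing time at most $\tau$ is within $2^{-\lfloor k/\tau\rfloor}$ of stationarity in total variation after $k$ steps, from any state [20, Section 4.5].

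- **(F2)** For such a chain, an average of $N'$ consecutive values of a $[-L,L]$-valued function deviates from its expectation by more than $x$ with probability at most $2\exp(-cN'x^2/(L^2\tau))$, where $c>0$ is universal [21, Corollary 2.11 and Remark 2.12].

- **(F3)** The projection onto the convex cone $\{(x,y):\|y\|\le\lambda x\}$ is 1-Lipschitz. It fixes the cone and vanishes when $x+\lambda\|y\|\le0$. If $y\neq0$ and $\|y\|>\lambda x$, it equals
$$\frac{(x+\lambda\|y\|)_+}{1+\lambda^2}\Big(1,\frac{\lambda y}{\|y\|}\Big).$$

**Proof of Proposition 1.** Let $\phi_i(o)=G_i(\theta,o)-\bar G_i(\theta)$ and $b=2L(\|\theta\|+1)$. Then $\|\phi_i\|\le b$, and $\phi_i$ has stationary mean zero. By (F1),

$$\big\|\mathbb E[\phi_i(o_{i,t+k})\mid o_{i,t}]\big\|\le2b\,2^{-\lfloor k/\tau\rfloor}.$$

Put $Z_i=\hat G_i(\theta)-\bar G_i(\theta)$. Since $\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau$, expanding the square gives $\mathbb E\|Z_i\|^2\le16b^2\tau/N$. Since the first $\lfloor N/2\rfloor$ samples are discarded, $\|\mathbb EZ_i\|\le4b\,2^{-N/(2\tau)}$. For a stationary chain, $\mathbb EZ_i=0$.

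If $r\ge2$, then $\mathbb E\langle Z_i,Z_j\rangle=\langle\mathbb EZ_i,\mathbb EZ_j\rangle$ for $i\ne j$. If $r=1$, apply Jensen's inequality. In both cases $\mathbb E\|\frac1M\sum_iZ_i\|^2\le16b^2\varepsilon^2$. ∎

## B Analysis of `FedES`

**Proof of Theorem 1.** Let $\tilde\theta^{(t)}$ be the iterates obtained with $\bar G$ in place of $\hat G$. Put $D_t=(\mathbb E\|\theta^{(t)}-\tilde\theta^{(t)}\|^2)^{1/2}$. If $\mathrm{id}+\eta\hat G$ is always $\ell$-Lipschitz, Proposition 1 gives

$$D_{t+1}\le\ell D_t+8\eta L(\|\tilde\theta^{(t)}\|+1)\varepsilon,\qquad D_0=0. \tag{1}$$

(a) Here $\ell=\Lambda$, $L=1+\Lambda$, $\|\tilde\theta^{(t)}-\theta^\star\|\le\gamma^t$ and $\|\tilde\theta^{(t)}\|\le2$. Therefore

$$\sqrt{d_T}\le\gamma^T+\frac{24(1+\Lambda)}{\Lambda-1}\Lambda^T\varepsilon .$$

The choice of $T$ gives $\gamma^T\le\varepsilon^\beta/\gamma$ and $\Lambda^T\varepsilon\le\varepsilon^\beta$.

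(b) Expanding squares shows that we may take $\ell=\exp(\eta\nu+\eta^2L^2/2)$. It also shows that each noiseless step multiplies the distance to $\theta^\star$ by at most $\exp(-\eta\mu+\eta^2L^2/2)$. Since $T\eta^2L^2\le1$, we have $\|\tilde\theta^{(t)}-\theta^\star\|\le\sqrt e\,e^{-\eta\mu t}$ and $\|\tilde\theta^{(t)}\|\le3$ for $t\le T$. By (1),

$$D_T\le32\sqrt e\,L\varepsilon\sum_{k=0}^{T-1}\eta e^{\eta\nu k}\le32\sqrt e\,L\varepsilon\,e^{\nu\bar t}\min\{\bar t,1/\nu\}.$$

The claim follows because $\varepsilon e^{\nu\bar t}=e^{-\mu\bar t}=\varepsilon^{\mu/(\mu+\nu)}$. ∎

**Proof of Theorem 4.** Let $\rho=(MN)^{-1/2}$. For $z\ne0$, define

$$\phi_i(z,o)=\frac{\langle G_i(\theta^\star+z,o)-G_i(\theta^\star,o),z\rangle}{\|z\|^2}\in[-L,L].$$

The distance between $z/\|z\|^2$ and $z'/\|z'\|^2$ is $\|z-z'\|/(\|z\|\|z'\|)$. Hence

$$|\phi_i(z,o)-\phi_i(z',o)|\le2L\|z-z'\|/\|z\| . \tag{2}$$

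Cover each dyadic shell of $\{\rho\le\|z\|\le2\}$ by a net. This gives at most $(33\kappa)^d\log_2(4/\rho)$ points, with every such $z$ within $\|z\|/(8\kappa)$ of one of them.

Apply (F1) and (F2) to each agent and each net point, and take a union bound. If $C$ is large, then with probability at least $1-\rho^2$ all the empirical means of the $\phi_i$ at net points are within $\mu/4$ of their stationary means. This step uses no independence across agents. On this event, (2) and Assumption 2 give

$$\langle\hat G(\theta^\star+z)-\hat G(\theta^\star),z\rangle\le-\tfrac\mu2\|z\|^2\qquad(\rho\le\|z\|\le2).$$

The errors $z_t=\theta^{(t)}-\theta^\star$ have norm at most $2$. With $q=1-1/(8\kappa^2)$, they therefore satisfy

$$\|z_{t+1}\|\le\max\{q\|z_t\|,2\rho\}+\eta\|\hat G(\theta^\star)\| .$$

By induction, $\|z_T\|\le q^T+2\rho+4\|\hat G(\theta^\star)\|/\mu$, and $q^T\le\rho$. Now apply Proposition 1 at $\theta^\star$, noting that $2^{-N/\tau}\le\rho^2$. The exceptional event adds at most $4\rho^2$ to $d_T$. ∎

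## C Proof of the Main Lower Bound

Put $m=r+1$ and $n=\lceil24MN/\tau\rceil$. Split the agents into $m$ groups, with group $j$ containing a fraction $p_j\ge1/(2m)$ of them. Define

$$\lambda_k=n^{-1/2}(\Lambda/\gamma)^{k-1},\qquad K=\max\{k:\lambda_k\le1\},\qquad\gamma'=\frac{\gamma}{1+1/K},\qquad\Lambda'=\frac{\Lambda}{1+1/K},$$

$$h=\frac{\gamma(1-\gamma)}{320m^2},\qquad\Delta=\frac{h\gamma\,n^{-\beta/2}}{5e\Lambda},\qquad\omega=\frac{(1-\gamma)\Delta}{4K},\qquad\zeta=\frac{\omega}{100mn},$$

$$J=\lceil2/\zeta^2\rceil,\qquad W=2(m+K+J+J^m),\qquad\iota=\frac1{KW}\le\frac{\zeta^2}4,\qquad R=2^{n+2}.$$

The definition of $K$ gives $\lambda_K>\gamma/\Lambda$ and $\gamma^{K-1}\ge n^{-\beta/2}$. Consequently,

$$\lambda_K\,h\,(\gamma')^{K-1}\ge5\Delta . \tag{3}$$

We will force an error of at least $\Delta$ with probability at least $1/2$.

### C.1 The Observation Streams

A *tag* is a pair $g=(b,\Phi)$, consisting of a label $b\in[J]$ and a table $\Phi:[J]^m\to\mathbb Z_R$. Let $\mathcal T$ be the set of tags. For tags $g_j=(b_j,\Phi_j)$, define

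$$\operatorname{dec}(g_1,\dots,g_m)=\sum_{j=1}^m\Phi_j(b_1,\dots,b_m)\in\mathbb Z_R .$$

A state is a pair $o=(g,\xi)\in\mathcal T\times\{\pm1\}^{\mathbb Z_R}$. Each chain starts with a uniform draw. At each later step it makes a new uniform draw with probability $\min\{1,2/\tau\}$, and otherwise stays in place. This chain is stationary and satisfies Assumption 3.

**Lemma 1.** *The $M$ chains have an $r$-wise independent coupling under which the following event $\mathcal E$ has probability at least $0.7$. At most $n$ draws occur up to time $N$, and there is $s\in\mathbb Z_R$ such that*

1. *every observed state has $\xi_s=+1$;*
2. *$\operatorname{dec}(g_1,\dots,g_m)=s$ whenever each $g_j$ is a tag observed in group $j$.*

*Proof.* First generate all draw times, labels and signs independently. The expected number of draws up to time $N$ is at most $3MN/\tau$, so the number exceeds $n$ with probability at most $1/8$. Given at most $n$ draws, two of their labels coincide with probability at most $n^2/(2J)\le1/8$. No index has all signs $+1$ with probability at most $(1-2^{-n})^R\le e^{-4}$.

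If any of these failures occurs, draw all tables independently and uniformly. Otherwise, let $s$ be the first index with all signs $+1$, and draw the tables uniformly subject to the equations in item 2. Tables drawn after time $N$ are unconstrained. This proves the probability bound.

Because the labels are distinct, different equations involve disjoint table entries. Each equation involves exactly one entry from each group. So if any one group is deleted, the remaining entries are independent and uniform, conditionally on the draw times, labels and signs. The remaining streams are thus mutually independent, with the prescribed laws. Any $r=m-1$ agents miss some group. ∎

### C.2 A Model Operator

Let $\mathbb R^I$ have the orthonormal basis

$$a_j,\quad e_{j,g},\quad v_k,\quad u_{k,s'}\qquad(j\in[m],\ g\in\mathcal T,\ k\in[K],\ s'\in\mathbb Z_R).$$

We write $x[a_j]$ for a coordinate of $x$, and similarly for the others. *Level $k$* is the span of $v_k$ and the $u_{k,s'}$, and $x^{(k)}$ is the component of $x$ in that level.

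**The gate.** For $z_j=(x[e_{j,g}])_{g\in\mathcal T}$, define

$$S_j(x)=x[a_j]+\max_gz_{j,g},\qquad\chi(x)=\min\Big\{1,\big(16m\min_jS_j(x)-1\big)_+\Big\},$$

$$\hat z_j=\frac{z_j}{\max\{\|z_j\|,(64m\sqrt n)^{-1}\}},\qquad\varphi_{s'}(x)=\sum_{\operatorname{dec}(g_1,\dots,g_m)=s'}\ \prod_{j=1}^m\hat z_{j,g_j}^{\,2},$$

$$\operatorname{gate}(x)=h\,\chi(x)\Big(v_1+\lambda_1\sum_{s'}\varphi_{s'}(x)\,u_{1,s'}\Big).$$

**The levels.** Let $\mathcal P_k$ be the projection of level $k$ onto the cone

$$\Big\{\alpha v_k+\sum_{s'}y_{s'}u_{k,s'}:\ \|y\|\le\lambda_k\alpha\Big\}.$$

Define a linear map $B_{k,\xi}$ by $v_k\mapsto\gamma'v_{k+1}$ and $u_{k,s'}\mapsto\Lambda'\xi_{s'}u_{k+1,s'}$. For group $j$ and state $o=(g,\xi)$, the model operator is

$$f_j(x,o)=\tfrac12(a_j+e_{j,g})+\operatorname{gate}(x)+\sum_{k=1}^{K-1}B_{k,\xi}\,\mathcal P_k\big(x^{(k)}-\omega v_k\big). \tag{4}$$

Let $\bar f=\sum_jp_j\,\mathbb E_of_j(\cdot,o)$.

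**Lemma 2.** *Each $f_j(\cdot,o)$ is $\Lambda'$-Lipschitz, and $\bar f$ is $\gamma'$-Lipschitz.*

*Proof.* The function $\chi$ is $16\sqrt2\,m$-Lipschitz. The map $z_j\mapsto\hat z_j$ is $64m\sqrt n$-Lipschitz and takes values in the unit ball. The vector $\varphi$ is the image under $\operatorname{dec}$ of a product of sub-probability vectors. Hence $\|\varphi\|_1\le1$ and

$$\|\varphi(x)-\varphi(x')\|_1\le\sum_j\sum_g\big|\hat z_{j,g}^{\,2}-(\hat z'_{j,g})^2\big|\le2\sum_j\|\hat z_j-\hat z_j'\|\le128m^{3/2}\sqrt n\,\|x-x'\| .$$

The gate therefore has Lipschitz constant at most $h(32m+128m^{3/2})\le\gamma/2\le\gamma'$.

The gate and the $K-1$ summands in (4) read disjoint blocks of coordinates and write to disjoint blocks. The Lipschitz constant of their sum is thus at most the largest individual one. Finally, $\|B_{k,\xi}\|=\Lambda'$ and $\|\mathbb E_\xi B_{k,\xi}\|=\gamma'$. ∎

Let $\psi(t)=\operatorname{sign}(t)(|t|-\zeta)_+$. Let $\Psi$ apply $\psi$ to all $e$- and $u$-coordinates and leave the others unchanged. On $\mathcal E$, define

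$$V=\operatorname{span}\Big(\{a_j+e_{j,g}:\ j\in[m],\ g\text{ observed in group }j\}\cup\{v_k+\lambda_ku_{k,s}:\ k\in[K]\}\Big).$$

The next lemma says that the observed operators ignore small components orthogonal to $V$.

**Lemma 3.** *Suppose $\mathcal E$ holds. Let $w\in V$ and $\delta\perp V$, with $\|\delta\|_\infty\le\zeta$. For every state $o$ observed in group $j$,*

$$f_j(\Psi(w+\delta),o)=f_j(\Psi w,o)\in V .$$

*Proof.* Put $x=\Psi(w+\delta)$. Its coordinates vanish on unobserved tags and on all $u_{k,s'}$ with $s'\ne s$. We show that each term of (4) lies in $V$ and does not depend on $\delta$. This is clear for the first term.

*The gate.* Fix any group $j$. For its observed tags, let $c_g=w[e_{j,g}]$ and $c^*=\max_gc_g$. Then $w[a_j]=\sum_gc_g$. Orthogonality gives $\delta[e_{j,g}]=-\delta[a_j]$ for these tags.

If $c^*\le2\zeta$, then $S_j(x)\le(2n+3)\zeta<1/(16m)$, so $\chi(x)=0$ for every admissible $\delta$. If $c^*>2\zeta$, then

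$$S_j(x)=\big(w[a_j]+\delta[a_j]\big)+\big(c^*-\delta[a_j]-\zeta\big),$$

which does not depend on $\delta$. Hence $\chi(x)$ does not depend on $\delta$.

Suppose $\chi(x)>0$. Since $|z_{j,g}-c_g|\le2\zeta$ for observed tags, every group satisfies

$$\frac1{16m}<S_j(x)\le2\sqrt n\,\|z_j\|+3n\zeta\le2\sqrt n\,\|z_j\|+\frac1{32m}.$$

Thus each $\hat z_j$ is a unit vector supported on observed tags. By Lemma 1, $\varphi(x)$ is the point mass at $s$. So in all cases $\operatorname{gate}(x)=h\chi(x)(v_1+\lambda_1u_{1,s})$.

*The levels.* Fix $k$ and write $\lambda=\lambda_k$, $w^{(k)}=c(v_k+\lambda u_{k,s})$, $\delta_1=\delta[v_k]$ and $\delta_2=\delta[u_{k,s}]$. Then $\delta_1+\lambda\delta_2=0$ and $\lambda\omega\ge200\zeta$. The argument of $\mathcal P_k$ is $\alpha v_k+yu_{k,s}$, where

$$\alpha=c+\delta_1-\omega,\qquad y=\psi(\lambda c+\delta_2).$$

If $c\le\omega/4$, then $|y|\le\lambda|c|$ gives $\alpha+\lambda|y|\le c+|c|+\zeta-\omega<0$. By (F3), the projection is zero.

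If $c>\omega/4$, then $y=\lambda c+\delta_2-\zeta\ge\lambda c-2\zeta>\max\{0,\lambda\alpha\}$. By (F3), the projection is

$$\frac{\big((1+\lambda^2)c-\omega-\lambda\zeta\big)_+}{1+\lambda^2}\,(v_k+\lambda u_{k,s}).$$

In neither case does it depend on $\delta$. Since $\xi_s=+1$, the map $B_{k,\xi}$ sends $v_k+\lambda_ku_{k,s}$ to $\gamma'(v_{k+1}+\lambda_{k+1}u_{k+1,s})\in V$. ∎

### C.3 Embedding the Model in $\mathbb R^d$

Call a matrix $A\in\mathbb R^{d\times I}$ *good* if every entry of $A^\top A-\mathrm{Id}$ has absolute value at most $\iota$. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^d$. For agent $i$ in group $j$, define

$$F_i(\theta,o)=A\,f_j\big(\Psi(A^\top\Pi\theta),o\big),\qquad G_i(\theta,o)=F_i(\theta,o)-\theta . \tag{5}$$

Let $\bar e_j$ be the average of $e_{j,g}$ over $g\in\mathcal T$, and put

$$x^\star=\sum_j\frac{p_j}2(a_j+\bar e_j)+h\sum_{k=1}^K(\gamma')^{k-1}v_k .$$

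**Lemma 4.** *If $A$ is good, problem (5) belongs to $\mathcal C(\gamma,\Lambda)$, and*

$$\|A^\top Ax^\star-x^\star\|_\infty\le2\iota,\qquad\|\theta^\star-Ax^\star\|\le\Delta .$$

*Proof.* Any submatrix formed by at most $W$ columns of $A$ has squared operator norm at most $1+W\iota=1+1/K$. It follows that fewer than $J$ coordinates of $A^\top\Pi\theta$ exceed $\zeta$ in absolute value, since $J$ such coordinates would have squared norm greater than $2$.

Let $x=\Psi(A^\top\Pi\theta)$ and $x'=\Psi(A^\top\Pi\theta')$. Their difference has at most $W$ nonzero coordinates. Since $\psi$ and $\Pi$ are 1-Lipschitz,

$$\|x-x'\|\le\sqrt{1+1/K}\,\|\theta-\theta'\| .$$

The nonconstant terms of (4) at $x$ are supported on a set of at most $K+J^m+J$ coordinates that does not depend on $j$ or $o$. So both $f_j(x,o)-f_j(x',o)$ and $\bar f(x)-\bar f(x')$ have at most $W$ nonzero coordinates. By Lemma 2, $F_i(\cdot,o)$ has Lipschitz constant at most $(1+1/K)\Lambda'=\Lambda$, and $\bar F$ has Lipschitz constant at most $(1+1/K)\gamma'=\gamma$. Also, $\|F_i(0,o)\|=\frac12\|A(a_j+e_{j,g})\|\le1$.

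Next, $\|x^\star\|_1\le2$ and $\|x^\star\|^2\le0.51$. This gives the stated bound on $A^\top Ax^\star-x^\star$, and also $\|Ax^\star\|\le3/4$.

Now take $x=\Psi(A^\top Ax^\star)$. All its $e$- and $u$-coordinates vanish, because $1/|\mathcal T|+2\iota\le\zeta$. Moreover, $S_j(x)\ge1/(4m)-2\iota\ge1/(8m)$, so $\operatorname{gate}(x)=hv_1$. Each cone projection in (4) equals $(x[v_k]-\omega)_+v_k$, which is within $\omega+2\iota\le2\omega$ of $x^\star[v_k]v_k$. The columns of $A$ have norm at most $2$, so

$$\|\bar F(Ax^\star)-Ax^\star\|\le4K\omega=(1-\gamma)\Delta .$$

Since $\bar F$ is a $\gamma$-contraction, $\|\theta^\star-Ax^\star\|\le\Delta$. In particular, $\|\theta^\star\|\le1$. ∎

### C.4 Completing the Argument

**Proof of Theorem 2.** Let $A$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of the streams and of the algorithm's randomness. We need

$$d\ge8\iota^{-2}\log\big(100|I|^2(Q+1)\big). \tag{6}$$

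With constants depending on $\gamma,\Lambda,m$, we have $K=O(\sqrt n)$, $1/\zeta=O(n^2)$, $J=O(n^4)$, $\iota^{-2}=O(n^{8m+1})$ and $\log|I|=O(n^{4m+1})$. The hypothesis on $d$ therefore implies (6).

By the chi-square tail bound and polarization, each entry of $A^\top A-\mathrm{Id}$ exceeds $\iota$ in absolute value with probability at most $4e^{-d\iota^2/8}$. Hence $A$ is good with probability at least $0.96$.

Condition on the algorithm's randomness and on streams for which $\mathcal E$ holds. Let $P_V$ be the orthogonal projection onto $V$. The Gaussian matrices $A_0=AP_V$ and $A_1=A(\mathrm{Id}-P_V)$ are independent. Consider a *simulated run*, in which a query $(i,t,\theta)$ to an agent of group $j$ receives the answer

$$A_0\,f_j\big(\Psi(A_0^\top\Pi\theta),o_{i,t}\big)-\theta .$$

The queries and output of this run are functions of $A_0$. For each of these at most $Q+1$ points $\theta$, conditionally on $A_0$, every coordinate of $A_1^\top\Pi\theta$ is a centered Gaussian of variance at most $1/d$. Thus all these points satisfy

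$$\|A_1^\top\Pi\theta\|_\infty\le\zeta, \tag{7}$$

except with probability at most $2|I|(Q+1)e^{-d\zeta^2/2}\le0.02$.

When (7) holds, apply Lemma 3 with $w=A_0^\top\Pi\theta$ and $\delta=A_1^\top\Pi\theta$. It shows that each simulated answer equals the true answer. By induction the two runs coincide, so the true output $\hat\theta$ satisfies (7).

Suppose in addition that $A$ is good, and put $q=\lambda_Kv_K-u_{K,s}$. Then $q\perp V$, $\|q\|_1\le2$ and $\|Aq\|\le2$. By (7),

$$|\langle Aq,\Pi\hat\theta\rangle|=|\langle q,A_1^\top\Pi\hat\theta\rangle|\le2\zeta .$$

By (3) and Lemma 4,

$$\langle Aq,Ax^\star\rangle\ge\langle q,x^\star\rangle-4\iota\ge5\Delta-4\iota .$$

Since $2\zeta+4\iota\le\Delta$, we obtain $\|\Pi\hat\theta-Ax^\star\|\ge2\Delta$. As $\theta^\star$ lies in the unit ball, Lemma 4 gives

$$\|\hat\theta-\theta^\star\|\ge\|\Pi\hat\theta-\theta^\star\|\ge\Delta .$$

Altogether, with probability at least $0.7-0.04-0.02>1/2$, the matrix $A$ is good and the error is at least $\Delta$. By Fubini's theorem, some fixed good $A$ gives error at least $\Delta$ with probability at least $1/2$. Its MSE is at least $\Delta^2/2$. Since $n\le25MN/\tau$, this is the claimed bound. ∎

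**Proof of Corollary 2.** The upper bound is Theorem 1(b). For the lower bound, apply Theorem 2 with $\Lambda=3$ and $\gamma=1-4/\kappa$, so that $L=4$ and $\mu=4/\kappa$. Other values of $L$ follow by rescaling the $G_i$. With $u=\log(1/\gamma)$,

$$\beta=\frac{u}{u+\log3}\le\frac u{1+u}\le1-e^{-u}=\frac4\kappa .\qquad∎$$

## D Analysis under Full Information

**Proof of Theorem 3.** Put $L=4$, $\mu=4/\kappa$, $\gamma=1-2\mu$ and $K=\lceil\log_2N\rceil$. Split the agents into two groups, with fractions $p_1\ge1/3$ and $p_2\ge1/2$. All agents in a group share one stream.

*The operators.* For a large integer $D$, let $Y_0=\mathbb R^{D+1}$ have basis $e_0,\dots,e_D$, and let $Y_{k+1}=Y_k\otimes Y_k$. The parameter is $\theta=(\theta_0,\dots,\theta_K)\in\bigoplus_{k\le K}Y_k$. Problems are indexed by an orthogonal matrix $U$ on $Y_0$. Put $v_k=(Ue_0)^{\otimes2^k}$.

Define $\mathrm{Sq}(z)=z\otimes z/\|z\|$ and $\mathrm{Sq}(0)=0$. The derivative of this map has singular values $1$ (along $z$) and $\sqrt2$, so the map is $\sqrt2$-Lipschitz.

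A state is a triple $(j,\xi,E)$ with independent components. The index $j\in[D]$ and the sign $\xi$ are uniform, and $E\subseteq[D]$ contains each index independently with probability $\mu$. Let $P_E$ project onto the span of $e_0$ and $\{e_l:l\in E\}$. Set $G_i=F_i-\mathrm{id}$, with $F_i$ defined as follows.

- In group 1, $F_i$ is the constant $(\mu/p_1)\,U(e_0+\xi e_j)\in Y_0$.
- In group 2, the $Y_0$-component of $F_i$ is zero, and its $Y_{k+1}$-component is $(\gamma/p_2)\,\mathrm{Sq}\big((UP_EU^\top)^{\otimes2^k}\theta_k\big)$.

The root is $\theta^\star_k=\mu\gamma^kv_k$, with $\|\theta^\star\|\le1/2$. Assumption 1 holds because $1+2\sqrt2<4$.

To check Assumption 2, write $\theta_k=\alpha v_k+w$ with $w\perp v_k$. The tensor projection fixes $v_k$, and it keeps each other element of the rotated tensor basis with probability at most $\mu$. The projection of $w$ thus has expected squared norm at most $\mu\|w\|^2$. Since $\mathrm{Sq}(\alpha v_k)=|\alpha|v_{k+1}$,

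$$\|\bar F(\theta)_{k+1}-\theta^\star_{k+1}\|\le\gamma\big(|\alpha-\mu\gamma^k|+\sqrt{2\mu}\,\|w\|\big)\le\gamma\sqrt{1+2\mu}\,\|\theta_k-\theta_k^\star\| .$$

Also, $\bar F(\theta)_0=\theta_0^\star$ and $\gamma\sqrt{1+2\mu}\le1-\mu$. Hence $\|\bar F(\theta)-\theta^\star\|\le(1-\mu)\|\theta-\theta^\star\|$, which implies Assumption 2.

*The coupling.* Start with two independent i.i.d. streams. Let $(j_t,\xi_t)$ be the components used by group 1, and $E_t$ those used by group 2. For large $D$, with probability at least $1/2$, the indices $j_1,\dots,j_N$ are distinct and $|\bigcap_{t\le N}E_t|\ge N$.

On this event, replace $(j_1,\dots,j_N)$ by a uniform tuple of distinct elements of $\bigcap_{t\le N}E_t$. Conditionally on the event, both the old and new tuples are uniform among distinct tuples in $[D]$, by permutation symmetry. So each stream keeps its i.i.d. law.

*Two indistinguishable problems.* On the same event, let $\Gamma$ be the reflection along $q=e_0-\sum_{t\le N}\xi_te_{j_t}$. It fixes each $e_0+\xi_te_{j_t}$. It also commutes with each $P_{E_t}$, because $q$ lies in the range of $P_{E_t}$. The matrices $U$ and $U\Gamma$ therefore produce exactly the same sampled functions.

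On the other hand,

$$\langle Ue_0,U\Gamma e_0\rangle^{2^K}=\Big(1-\frac2{N+1}\Big)^{2^K}\le\frac1e ,$$

so the two roots are at least $\mu\gamma^K$ apart.

Draw $U$ from Haar measure, independently of the streams. Given the streams, $U\Gamma$ is also Haar distributed. The MSE averaged over $U$ is thus at least $\frac12\cdot\frac14\mu^2\gamma^{2K}$. Since $8/\kappa\le1/2$, we have $\gamma\ge1/2$ and $\log_2(1/\gamma)\le16/\kappa$, so $\gamma^{2K}\ge N^{-32/\kappa}/4$. Some fixed $U$ therefore has MSE at least $N^{-32/\kappa}/(2\kappa^2)$. ∎
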